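# Decentralized Rate and Channel Selection at the Speed of a Single User

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown number $N$ of users share $K\ge N$ channels and choose among $R$ transmission rates, observing only their own acknowledgments and collisions. Given a lower bound $\Delta$ on the optimality gap, Javanmardi, Qureshi and Tekin bound the regret, with high probability, by $N$ times the length of a learning period. That period lasts $\tilde O(K(R+N^2)/\Delta^2)$ rounds, plus a term governed by the mixing time of a Markov chain. For independently fading users, we shorten it to $\tilde O(KR/\Delta^2)$ rounds, plus $\tilde O(NK)$ rounds of overhead. Up to logarithms, the first term is what a single user needs. The proof rests on a counting lemma: few assignments can be nearly tied if each must be the well-separated optimum of some reward model. We also show that the fastest learning and the smallest regret are incompatible. At high confidence, for evenly spaced rates and $KR\ge N\ln N$, we determine their trade-off up to universal constants.**

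***Index Terms*—Multi-player bandits, rate adaptation, optimal assignment, convergence time, regret bounds.**

## I. Introduction

Secondary users of a shared spectrum must each pick a channel and a transmission rate. The success probability of a packet depends on the user, the channel and the rate, and it is unknown in advance. Two users on one channel destroy each other's packets, and no controller separates them. The throughput-maximizing assignment therefore has to be learned from local feedback.

Javanmardi, Qureshi and Tekin [1] cast this task as a multi-player bandit problem and proposed the GoT-SHOE algorithm. Their main theorem states that, with probability at least $1-\eta$, the regret at every horizon is at most $N(T_e+T_g)$, because the users hold the optimal assignment after $T_e+T_g$ rounds. The length $T_g$ is proportional to the mixing time of a Markov chain on $(2K)^N$ states. The length $T_e$ has order at least

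$$K\log R\left(H_{\max}+\frac{N^2}{(J_1-J_2)^2}\right)\log\frac{NK}{\eta}.\tag{1}$$

Here $H_{\max}$ measures the difficulty of finding the best rate of a link, and $J_1-J_2$ is the gap between the two best channel allocations. The algorithm is tuned with bounds on both.

We ask how long learning must take under such knowledge. The factor $N^2$ in (1) comes from estimating every link to accuracy $(J_1-J_2)/N$, and there are three obstacles to removing it. First, two nearly tied assignments can differ for all $N$ users. Second, although independent errors partly cancel along one assignment, a union bound over all assignments takes back the gain. Third, a user or channel yields one sample per round, so the samples must be spread evenly as well as be few.

The paper makes the following contributions.

- We give a decentralized algorithm, *Separated-Model Elimination* (SME). For independent users, it replaces the product $KN^2$ in (1) by $K+N\log N$, up to additive terms that do not depend on $\eta$. It has no mixing-time term (Theorem 1).
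- Under arbitrary dependence between users, a variant replaces $KN^2$ by $K+N^2$ (Theorem 2).
- We prove lower bounds that hold even with a controller. Together with a low-regret variant, they show that the trade-off between learning time and regret has two corners, and that both are attained (Theorems 3 and 4, Corollary 2).

The guarantees concern rounds and regret. The local computation can be exponential in $N$. When $KR<N\ln N$, the leading terms of our upper and lower bounds on time for independent users can differ by a factor of up to $\log N$.

Section II reviews earlier work and Section III states the model. Sections IV and V present and analyze SME. Section VI gives the low-regret variant, Section VII gives the lower bounds, and Section VIII concludes.

## II. Related Work

*1) Decentralized learning:* GoT-SHOE builds on the Game of Thrones dynamics [2]. The DOA algorithm of Tibrewal *et al.* [3] and the auction of Zafaruddin *et al.* [4] avoid mixing times by using channel sensing. Both still estimate each link to accuracy of order $\Delta/N$. For one rate, DOA spends $O(KN^2\Delta^{-2}\log(NK/\eta))$ rounds exploring and $O(NK\log(N/\Delta))$ rounds signalling. M-ETC-Elim [5] and BEACON [6] need no gap information, and have expected regret $O(N^3K\Delta^{-1}\log T)$ and $\tilde O(N^2K\Delta^{-1}\log T)$, respectively. See [7] for a survey and Table I for a comparison.

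**TABLE I.** Worst-case orders for bounded $R$, omitting logarithms and signalling.

| Algorithm | Learning time | Regret |
|---|---|---|
| GoT-SHOE [1] | $KN^2/\Delta^2+T_g$ | $N\times$ time |
| DOA [3] | $KN^2/\Delta^2$ | $N\times$ time |
| BEACON [6] | never commits | $N^2K/\Delta$ |
| SME (independent users) | $K/\Delta^2$ | $N\times$ time |
| SME-D (any dependence) | $(K+N^2)/\Delta^2$ | $N\times$ time |
| SME-F (independent users) | $NK/\Delta^2$ | $NK/\Delta$ |

*2) Centralized learning:* With a controller, finding the best assignment is a combinatorial pure exploration problem [8]–[10]. Jourdan *et al.* [11] and Wagenmaker *et al.* [12] treat the version in which a whole assignment is sampled in each round, and [11] attains the optimal expected stopping time as $\eta\to0$. The fixed-confidence methods in these papers use no bound on the gap. Proposition 1 shows that every method of this kind needs $\Omega(N^{3/2}/\Delta^2)$ rounds on an instance with $K=N$ and $R=2$. On that instance SME needs $\tilde O(N/\Delta^2+N^2)$ rounds, so for small $\Delta$ the improvement holds against centralized methods too.

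*3) Borrowed tools:* The initialization uses musical chairs [13]. Counting users and sending bits through collisions come from [14]. Selecting rates first, by Sequential Halving [15], follows [1]. Elimination with version spaces or experimental designs appears in [10], [12], and Section VI uses the Kiefer–Wolfowitz argument [16]. Our cut lemma is a ball-growing argument in the style of Leighton and Rao [17] and Seymour [18]. Exploiting the absence of short cycles to control a family of matchings is in the spirit of [19]. The lower bounds use change of measure [20], fully correlated rewards as in [21], and the second-moment method [22].

To our knowledge, the balanced weights of Lemma 2 and the counting bound of Lemma 3 do not appear in the published literature.

## III. Problem Formulation

### A. Rate and Channel Selection

The model is that of [1]. There are $N$ synchronized users, $K\ge\max\{N,2\}$ channels, and rates $\gamma_1<\dots<\gamma_R$. A *link* is a (user, channel) pair. An *arm* is a triple $e=(n,c,r)$ of a user, a channel and a rate index.

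Each user selects one of its arms in every round. If several users select the same channel, they earn zero and observe a collision. Otherwise, a user on arm $e=(n,c,r)$ observes a Bernoulli variable $X_e(t)$ with mean $\theta_e$ and earns $(\gamma_r/\gamma_R)X_e(t)$. The mean reward is $\mu_e=(\gamma_r/\gamma_R)\theta_e$. Users have no identifiers and do not know $N$.

The vectors $X(t)=(X_e(t))_e$ are i.i.d. over rounds. We call the users *independent* if, within a round, the variables of different users are independent. This is not assumed in [1], and Section V-E dispenses with it.

An *assignment* is a set of arms, one per user, on distinct channels. For a vector $w$ indexed by arms, write $w(M)=\sum_{e\in M}w_e$. As in [1], a unique assignment $M^*$ maximizes $\mu(M)$. Let $J_1=\mu(M^*)$, and let $J_2$ be the best value of an assignment whose channel allocation differs from that of $M^*$. The gap $J_1-J_2$ is at least the one in [1], where profiles with collisions also compete.

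*Definition 1:* A vector $w$ is *$\Delta$-separated* if some assignment $M_w$ satisfies $w(M_w)-w(M)\ge\Delta$ for every assignment $M\ne M_w$. An instance is $\Delta$-separated if $\mu$ is.

For a link whose rates have ordered means $\mu_{(1)}>\mu_{(2)}\ge\cdots$, let $H_{n,c}=\max_{i\ge2}i/(\mu_{(1)}-\mu_{(i)})^2$. Then $H_{\max}=\max_{n,c}H_{n,c}$. For $R\ge2$ we have $H_{\max}\ge R$, so (1) is at least linear in $R$.

### B. Regret and Learning Time

The regret $\mathrm{Reg}(T)$ is $TJ_1$ minus the sum of the means of all collision-free transmissions in the first $T$ rounds. Each round contributes between $0$ and $N$.

*Definition 2:* Fix $\eta\in(0,1/4]$. An algorithm *guarantees $(\tau,B)$* on an instance if, with probability at least $1-\eta$, the users play $M^*$ in every round $t>\tau$ and $\mathrm{Reg}(T)\le B$ for all $T$.

Thus [1, Theorem 1] and its proof give the guarantee $(T_e+T_g,\,N(T_e+T_g))$. Throughout, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and

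$$L=\ln(1/\eta),\qquad \Lambda=\ln^3(2N)\,\ln(2KR).$$

## IV. The Learning Algorithm

SME receives $K$, the rates, $\eta$, a number $\Delta\in(0,1]$, and a rule for selecting rates. All ties are broken by rules common to the users.

### A. Initialization and Signalling

The first $\lceil K\ln(4K/\eta)\rceil$ rounds are musical chairs. A user picks channels uniformly until it is alone, and then remains on that channel, its *home*. Some channel is always free of other users, so each attempt succeeds with probability at least $1/K$. All users therefore obtain distinct homes with probability at least $1-\eta/4$.

Next, in rounds $s=1,\dots,2K$, the user with home $c$ transmits on channel $s-c$ if $c<s-c\le K$, and on $c$ otherwise. It collides exactly when $s-c$ is another user's home. Every user thus learns $N$ and the rank of its home. From now on, users are numbered by rank, and user $n$ takes channel $n$ as its home.

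User $n$ sends a bit to user $n+1$ (modulo $N$) by visiting the receiver's home for a 1 and staying home for a 0. The pairs along this ring split into at most three classes of disjoint pairs. Hence every user can pass on one bit in three rounds. By relaying, messages of $b$ bits per user become known to everyone within $3Nb$ rounds.

### B. Rate Selection

For $KT_r$ rounds, the users rotate over the channels without colliding. Each link receives $T_r$ samples, and its user keeps one rate for it. The budget $T_r$ is *admissible* if each link of $M^*$ keeps its best rate with probability at least $1-\eta/(4N)$.

For $R=1$, take $T_r=0$. For $R\ge2$, there are two standard choices.

- Sequential Halving errs with probability at most $3\log_2R\cdot\exp(-T_r/(8H_{n,c}\log_2R))$ [15, Theorem 4.1]. If $H\ge H_{n,c}$ on the links of $M^*$, an admissible budget is
$$T_r=\left\lceil 8H\log_2R\,\ln\frac{12N\log_2R}{\eta}\right\rceil.\tag{2}$$
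- If $\mu$ is $\Delta$-separated, sample all rates equally and keep the empirical best. By Hoeffding's inequality, an admissible budget is
$$T_r=R\left\lceil\Delta^{-2}\ln(4NR/\eta)\right\rceil.\tag{3}$$

After this step there is one arm per link.

### C. Elimination and Exploitation

Let $\mathcal E$ be the set of arms still in use, and let $d=|\mathcal E|$. The users maintain a common set $\mathcal W_k$ of separated reward models. The *candidates* are the optima of these models, $\mathcal M_k=\{M_w:w\in\mathcal W_k\}$.

A *design* is a distribution $p$ on assignments. Its marginals are $q_e=\sum_{M\ni e}p(M)$. For a family $\mathcal M$ of assignments, define

$$V(p,\mathcal M)=\max_{M\in\mathcal M}\sum_{e\in M}\frac1{q_e}.$$

By Carathéodory's theorem, the support of a design can be reduced to at most $d+1$ of its assignments without changing the marginals. We always make this reduction. Set

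$$\varepsilon_k=N2^{-k},\qquad \eta_k=\frac{\eta\Delta}{8\varepsilon_k},\qquad \ell_k=\ln\frac{2|\mathcal M_k|}{\eta_k}.$$

**Algorithm 1: Elimination and exploitation.** Let $\mathcal W_0$ be the set of all $\Delta$-separated vectors in $[0,1]^{\mathcal E}$. For $k=0,1,\dots$, while $|\mathcal M_k|\ge2$:

1. Choose a design $p_k$ minimizing $V(p,\mathcal M_k)$, and let $V_k$ be the minimum. Set $\tau_k=128V_k\ell_k/\varepsilon_k^2$.
2. Play each assignment $M$ for $\lceil\tau_kp_k(M)\rceil$ rounds. Let $\bar w_e$ be the empirical mean of arm $e$ in these rounds, or $0$ if it was not played.
3. Round $\bar w_e$ down to a multiple $\hat w_e$ of $\varepsilon_k/(16N)$. Share $\hat w$, using $k+5$ bits per arm.
4. Set
$$\mathcal W_{k+1}=\{w\in\mathcal W_k:\ |w(M)-\hat w(M)|\le\varepsilon_k/8\text{ for all }M\in\mathcal M_k\}.$$

When the loop ends, play the remaining candidate forever. If none remains, stay home.

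Each $\mathcal W_k$ is a finite union of polytopes, so $\mathcal M_k$ is determined by finitely many linear programs.

## V. Regret Analysis

### A. Preliminaries

Fix a $\Delta$-separated vector $w$. Let $e_i$ be the arm of user $i$ in $M_w$, and call a channel *free* if $M_w$ does not use it.

The *exchange graph* of $w$ has one node per user. If $K>N$, it also has a node $0$, with an arc of length zero to every user. Each arm $e=(i,c,r)\notin M_w$ gives an arc of length $w_{e_i}-w_e$. This arc goes from $i$ to the user that holds $c$ in $M_w$, or to $0$ if $c$ is free. We call $e$ *special* if its arc is a loop or enters $0$.

A *circulation* is a nonnegative flow that is conserved at every node. Its length is the flow-weighted sum of the arc lengths.

*Fact 1:* Every directed cycle has length at least $\Delta$. Every assignment $M$ defines a circulation $y^M$ of length $w(M_w)-w(M)$, whose flow on the arc of an arm $e$ is $\mathbf 1\{e\in M\}$. Moreover, $M$ contains at most $(w(M_w)-w(M))/\Delta$ special arms.

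*Proof:* Let each user on a simple cycle switch to the arm of its outgoing arc. The result is another assignment, and its loss against $M_w$ is the length of the cycle. This proves the first claim.

Given $M$, put unit flow on the arcs of $M\setminus M_w$. Also put unit flow on $0\to j$ whenever $M$ leaves the channel of $e_j$ unused. Flow is conserved at every user, and hence at $0$. The circulation splits into at most $(w(M_w)-w(M))/\Delta$ simple cycles, and each contains at most one special arm. ∎

We also use the integrality of the bipartite matching polytope. A nonnegative $N\times K$ matrix with row and column sums at most one is an average of partial matchings. Each of these extends to an assignment, because $K\ge N$. This gives the following fact.

*Fact 2:* Suppose there is one arm per link. Every such matrix is dominated entrywise by the marginals of some design.

### B. Main Result

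**Theorem 1:** Suppose the users are independent, $0<\Delta\le\min\{1,J_1-J_2\}$, and $T_r$ is admissible. Then SME guarantees $(\tau,N\tau)$, where

$$\tau=KT_r+O\!\left(\frac{(K+N\ln N)(L+\Lambda)}{\Delta^2}+NK\ln^2\frac{2N}{\Delta}\right).\tag{4}$$

With the budget (2) and $H=H_{\max}$, the first term of (4) is at most of the order of the first term of (1). The second term of (1) loses its factor $N^2$, up to logarithms, and $T_g$ disappears. No lower bound on the means is needed. The last term of (4) is the overhead of signalling and rounding, and it depends on neither $\eta$ nor $R$.

If $\mu$ is $\Delta$-separated, then $J_1-J_2\ge\Delta$. The budget (3) therefore gives the following.

*Corollary 1:* On $\Delta$-separated instances with independent users, SME guarantees $(\tau,N\tau)$ with

$$\tau=O\!\left(\frac{KR\ln(NR/\eta)+(K+N\ln N)(L+\Lambda)}{\Delta^2}+NK\ln^2\frac{2N}\Delta\right).$$

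In particular, $\tau=\tilde O(KR/\Delta^2)$ whenever $\Delta\le\sqrt{R/N}$.

### C. Lemmas for the Regret Analysis

The first lemma is deterministic. It holds whether or not the estimates are accurate.

*Lemma 1:* For all $w,w'\in\mathcal W_k$, we have $w(M_w)-w(M_{w'})\le\varepsilon_k$. Consequently, phase $k$ is executed only if $\varepsilon_k\ge\Delta$.

*Proof:* For $k=0$, the claim follows from $\varepsilon_0=N$. If $w,w'\in\mathcal W_{k+1}$, their values on each member of $\mathcal M_k$ differ by at most $\varepsilon_k/4$. Hence

$$w(M_w)-w(M_{w'})\le w'(M_w)-w'(M_{w'})+\varepsilon_k/2\le\varepsilon_{k+1}.$$

If $M_w\neq M_{w'}$, the left side is at least $\Delta$, which gives the second statement. ∎

The next lemma spreads the sampling effort evenly over users and channels.

*Lemma 2:* Suppose there is one arm per link, $w$ is $\Delta$-separated, and $\varepsilon\ge\Delta$. There are weights $v_e>0$, equal to $\Delta$ on free channels, with the following properties.

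1. If $w(M_w)-w(M)\le\varepsilon$, then $\sum_{e\in M}v_e\le3\varepsilon$.
2. At each user and each channel, the sum of $1/v_e$ over the incident arms is at most $(K+4N\ln N)/\Delta$.
3. At each user and each channel, the sum of $1/v_e^2$ over the incident arms that are not on free channels is at most $5N^2/(\varepsilon\Delta)$.

Under a single model, exponentially many assignments can lie within $\Delta$ of the optimum. The next lemma shows that far fewer can each be the optimum of a separated model while remaining nearly tied.

*Lemma 3:* Let $\varepsilon\ge\Delta$, and let $\mathcal M$ be a nonempty family of assignments on $d$ arms. Suppose every $M\in\mathcal M$ is the optimum of some $\Delta$-separated vector $w$ with $w(M)-w(M')\le\varepsilon$ for all $M'\in\mathcal M$. Then

$$\ln|\mathcal M|\le\big(\lceil\log_{8/7}N\rceil+1\big)\left(1+\big(4\lceil\log_2N\rceil+1\big)\frac{\varepsilon}{\Delta}\ln d\right).$$

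Lemmas 2 and 3 are proved in Appendix A.

*Lemma 4:* Summing over the executed phases,

$$\sum_k\frac{\ell_k}{\varepsilon_k}=O\!\left(\frac{L+\Lambda}{\Delta}\right).$$

Rounding and signalling in these phases take $O(d\ln^2(2N/\Delta))$ rounds in total.

*Proof:* We have $\ell_k=\ln|\mathcal M_k|+\ln(16/\eta)+\ln(\varepsilon_k/\Delta)$. The numbers $\varepsilon_k$ halve and stay at least $\Delta$. Using $\ln x\le\sqrt x$, we obtain

$$\sum_k\frac1{\varepsilon_k}\le\frac2\Delta,\qquad\sum_k\frac{\ln(\varepsilon_k/\Delta)}{\varepsilon_k}\le\frac4\Delta.\tag{5}$$

At most $\log_2N+1$ phases have $\varepsilon_k\le N\Delta$. In each of them, Lemmas 1 and 3 give $\ln|\mathcal M_k|/\varepsilon_k=O(\ln^2(2N)\ln(2KR)/\Delta)$, since $d\le(KR)^2$. In the other phases, use $\ln|\mathcal M_k|\le N\ln(KR)$. These phases contribute at most $2\ln(KR)/\Delta$ in total. This proves the first claim.

Phase $k$ spends at most $d+1$ rounds on rounding and $3d(k+5)$ rounds on signalling. Since $k\le\log_2(N/\Delta)$, the second claim follows. ∎

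### D. Proof of Theorem 1

With probability at least $1-\eta/2$, the initialization succeeds and all links of $M^*$ keep their best rates. Condition on any such outcome of these two steps. The restriction of $\mu$ to the $d=NK$ retained arms is then $\Delta$-separated, with optimum $M^*$. Thus $\mu\in\mathcal W_0$.

*Correctness.* Condition also on the history before phase $k$, and fix $M\in\mathcal M_k$. Arm $e$ receives a fixed number $n_e\ge\tau_kq_e$ of samples. The samples are independent, because any two belong to different rounds or to different users. Since $\sum_{e\in M}1/n_e\le V_k/\tau_k$, Hoeffding's inequality gives

$$\Pr\left(|\bar w(M)-\mu(M)|>\frac{\varepsilon_k}{16}\right)\le2\exp\left(-\frac{\varepsilon_k^2\tau_k}{128V_k}\right)=\frac{\eta_k}{|\mathcal M_k|}.$$

Quantization changes the value of $M$ by at most $\varepsilon_k/16$. So if $\mu\in\mathcal W_k$, then $\mu\in\mathcal W_{k+1}$ except with probability $\eta_k$. By (5), $\sum_k\eta_k\le\eta/4$. Outside these failure events, $M^*$ is always a candidate, and it is the one played after the loop.

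*Duration.* Take any $w\in\mathcal W_k$, and apply Lemma 2 with $\varepsilon=\varepsilon_k$. Put $Z=(K+4N\ln N)/\Delta$. By Fact 2, some design has $q_e\ge1/(Zv_e)$ for every arm. By Lemma 1, every candidate is within $\varepsilon_k$ of the optimum under $w$. Hence $V_k\le3\varepsilon_kZ$, and

$$\sum_k\tau_k\le\frac{384(K+4N\ln N)}{\Delta}\sum_k\frac{\ell_k}{\varepsilon_k}.$$

Apply Lemma 4, and add $KT_r$ and the $O(K\ln(K/\eta))$ rounds of initialization. This gives (4). Each of these rounds costs at most $N$, and later rounds cost nothing. ∎

### E. Extension to Dependent Users

Common interference can correlate the users, and then estimation errors need not cancel. The variant SME-D controls each error separately.

After rate selection, it rotates over the channels to collect $\lceil1152\Delta^{-2}\ln(8NK/\eta)\rceil$ *pilot* samples per link. It then replaces steps 1 and 2 of phase $k$ as follows. Choose $w\in\mathcal W_k$, and take the weights of Lemma 2 with $\varepsilon=\varepsilon_k$. For arms on free channels, let $\bar w_e$ be the pilot mean. For every other arm, let $\bar w_e$ be the mean of at least $1152\,v_e^{-2}\ln(2NK/\eta_k)$ fresh samples. By Lemma 2 and Fact 2, a design collects these samples in $\tau_k+d+1$ rounds, where now

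$$\tau_k=\frac{5760N^2}{\varepsilon_k\Delta}\ln\frac{2NK}{\eta_k}.$$

**Theorem 2:** Let $0<\Delta\le\min\{1,J_1-J_2\}$, and let $T_r$ be admissible. Under arbitrary dependence between users, SME-D guarantees $(\tau,N\tau)$, where

$$\tau=KT_r+O\!\left(\frac{K+N^2}{\Delta^2}\ln\frac{NK}\eta+NK\ln^2\frac{2N}\Delta\right).$$

*Proof:* The samples of one arm are independent. By Hoeffding's inequality, all pilot errors are at most $\Delta/48$ except with probability $\eta/4$. Likewise, given the past, all fresh errors in phase $k$ are at most $v_e/48$ except with probability $\eta_k$. On these events, Lemmas 1 and 2 give

$$|\bar w(M)-\mu(M)|\le\frac1{48}\sum_{e\in M}v_e\le\frac{\varepsilon_k}{16}\qquad\text{for all }M\in\mathcal M_k.$$

Correctness follows as in Theorem 1, with total failure probability at most $\eta$. By (5), $\sum_k\tau_k=O(N^2\Delta^{-2}\ln(NK/\eta))$. Adding the initialization, rate selection, pilot samples and overhead gives the stated bound. ∎

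## VI. The SME-F Algorithm

SME may play poor assignments in order to measure many links at once. The frugal variant SME-F plays only candidates during sampling. It skips rate selection, so $d=NKR$. In step 1, it minimizes over designs supported on $\mathcal M_k$.

**Theorem 3:** On $\Delta$-separated instances with independent users, SME-F guarantees $(\tau,B)$ with

$$\tau=O\!\left(\frac{NKR(L+\Lambda)}{\Delta^2}+NKR\ln^2\frac{2N}\Delta\right),$$

$$B=O\!\left(\frac{NKR(L+\Lambda)}{\Delta}+N^2KR\ln^2\frac{2N}\Delta\right).$$

*Proof:* Among designs supported on $\mathcal M_k$, maximize $\sum_e\ln q_e$, where $e$ ranges over the $d_k\le d$ arms that occur in candidates. The derivative toward any candidate $M$ is $\sum_{e\in M}1/q_e-d_k$, and it is nonpositive at the maximum. Therefore $V_k\le d$.

The correctness argument of Theorem 1 applies unchanged. While $\mu\in\mathcal W_k$, Lemma 1 shows that playing a candidate costs at most $\varepsilon_k$. Now $\varepsilon_k\tau_k\le128d\ell_k/\varepsilon_k$ and $\tau_k\le128d\ell_k/(\Delta\varepsilon_k)$. Sum these bounds with Lemma 4, and charge $N$ for each round of initialization and overhead. ∎

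With a controller, the leading term $NKR\,L/\Delta$ is already known [12]. The accompanying confidence-independent term in [12] is a squared Gaussian width, which is bounded there by $O(dN\log d)$ in general. Using the known gap, Lemma 3 replaces this extra factor $N$ by logarithms. Our main use of Theorem 3 is to supply the second corner of the trade-off below.

## VII. Lower Bounds

The bounds in this section apply even to a controller that knows $N$ and sees all feedback. Call a rate *high* if $\gamma_r\ge\gamma_R/2$, and let $R'$ be the number of high rates. For evenly spaced rates, $R'\ge R/2$. Theorem 4 and Proposition 1 are proved in Appendix B.

**Theorem 4:** Let $\Delta\le1/32$. Suppose an algorithm guarantees $(\tau,B)$ on every $\Delta$-separated instance with independent users.

(a) We have $\tau=\Omega((KR'-1)L/\Delta^2)$ and $B=\Omega(N(KR'-1)L/\Delta)$.

(b) If $N\ge3$, then $\tau+B=\Omega(NKR'L/\Delta^2)$.

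(c) If $N\ge2$ and the guarantee also holds under arbitrary dependence, then $\tau=\Omega(N^2L/\Delta^2)$.

*Corollary 2:* Let $N\ge3$, $R'\ge R/2$ and $\Delta\le1/32$. Let $\eta$ be small enough that the terms proportional to $L$ dominate in Theorems 1–3. For $\Delta$-separated instances, the following statements hold up to universal constants.

- With independent users and $KR\ge N\ln N$, the best possible guarantees $(\tau,B)$ are
$$\left(\frac{KRL}{\Delta^2},\ \frac{NKRL}{\Delta^2}\right)\qquad\text{and}\qquad\left(\frac{NKRL}{\Delta^2},\ \frac{NKRL}{\Delta}\right).$$
Both are attained without a controller. Every attainable guarantee is at least as large as one of them in both coordinates.
- With arbitrary dependence, the optimal learning time is $(KR+N^2)L/\Delta^2$.

*Proof:* SME and SME-F attain the two pairs. By Theorem 4(b), either $B$ or $\tau$ is $\Omega(NKRL/\Delta^2)$, and Theorem 4(a) bounds the other coordinate. The last statement combines Theorem 2 and the budget (3) with Theorem 4(a) and (c). ∎

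So the bound "regret at most $N$ times the learning time" is tight for the fastest algorithms. Any improvement in its order multiplies the learning time by order $N$.

Finally, some prior knowledge of the gaps, which we inherit from [1], is necessary for Corollary 1.

*Proposition 1:* Let $N\ge2$, $R'\ge2$ and $\Delta\le1/32$. Suppose that, on every independent instance with a unique optimum, an algorithm eventually plays that optimum forever with probability at least $3/4$. Then on some $\Delta$-separated independent instance, any guarantee $(\tau,B)$ of this algorithm has $\tau=\Omega(N^{3/2}/\Delta^2)$.

## VIII. Conclusion

Given a lower bound on the gap, independent users can learn their optimal channels and rates as quickly as a single user, up to logarithmic factors and signalling. Dependence between users adds a term of order $N^2/\Delta^2$. Insisting on the smallest regret slows learning by a factor of order $N$.

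Three questions remain open. Can the term $N\ln N$ in Theorem 1 be reduced to $N$? Can the overhead be made nearly linear in $K$? Can the same learning time be achieved with polynomial computation?

## Appendix A: Proofs of Lemmas

### A. Reduced Lengths

The exchange graph of a $\Delta$-separated vector is strongly connected and has no negative cycle. Its shortest-path distances $D(x,y)$ are therefore finite and satisfy the triangle inequality. By Fact 1,

$$D(x,y)+D(y,x)\ge\Delta\qquad(x\ne y).\tag{6}$$

Define node prices by averaging over the users:

$$\pi(x)=\frac1{2N}\sum_{u=1}^N\big(D(u,x)-D(x,u)\big).$$

The *reduced length* $\delta$ of an arc $x\to y$ is its length plus $\pi(x)-\pi(y)$. Since the length is at least $D(x,y)$,

$$\delta\ge\frac1{2N}\sum_{u=1}^N\Big([D(u,x)+D(x,y)-D(u,y)]+[D(x,y)+D(y,u)-D(x,u)]\Big).\tag{7}$$

Every bracket is nonnegative, so $\delta\ge0$. Passing to reduced lengths does not change the length of a cycle or a circulation.

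### B. Proof of Lemma 2

Write $\delta_{ij}$ for the reduced length of the unique arc from user $i$ to user $j\ne i$. Fix $i$ and a set $S$ of $s$ other users. In (7), keep only the second bracket, and only for $u\in S\cup\{i\}$. Summing over $j\in S$ and using (6),

$$\sum_{j\in S}\delta_{ij}\ge\frac1{2N}\Big(\sum_{j,u\in S}D(j,u)+\sum_{j\in S}\big(D(i,j)+D(j,i)\big)\Big)\ge\frac{s(s+1)\Delta}{4N}.$$

Hence the $s$-th smallest of the numbers $\delta_{ij}$, $j\ne i$, is at least $(s+1)\Delta/(4N)$. Keeping the first bracket instead gives the same bound for the arcs entering a fixed user from other users.

Define

$$v_e=\begin{cases}\varepsilon/N,&e\in M_w,\\ \varepsilon/N+\delta_{ij},&e\text{ gives the arc }i\to j\text{ between users},\\ \Delta,&e\text{ is on a free channel}.\end{cases}$$

For property 1, the terms $\varepsilon/N$ sum to at most $\varepsilon$ on $M$. The reduced lengths sum to at most the length of $y^M$, which is at most $\varepsilon$. By Fact 1, the arms on free channels also contribute at most $\varepsilon$.

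For property 2, the sum at a user is at most

$$\frac N\varepsilon+\frac{K-N}\Delta+\frac{4N}\Delta\sum_{s=1}^{N-1}\frac1{s+1}\le\frac{K+4N\ln N}\Delta.$$

The same bound holds at a channel used by $M_w$. At a free channel, the sum is $N/\Delta$.

For property 3, each sum is at most

$$\sum_{s\ge0}\left(\frac\varepsilon N+\frac{s\Delta}{4N}\right)^{-2}\le\frac{N^2}{\varepsilon^2}+\frac{4N^2}{\varepsilon\Delta}\le\frac{5N^2}{\varepsilon\Delta}.\qquad∎$$

### C. A Balanced Cut

*Lemma 5:* In the exchange graph of a $\Delta$-separated vector, let $y$ be a circulation of length $\varphi$, and let $U$ be a set of $n\ge2$ users. There is a set $S$ of nodes with $|U\cap S|\le7n/8$ and $|U\setminus S|\le7n/8$, such that the total flow entering and leaving $S$ is at most $4\lceil\log_2n\rceil\varphi/\Delta$.

*Proof:* Let $D'$ denote distance in reduced lengths. It is nonnegative and satisfies (6). Put $h=\lceil\log_2n\rceil$ and $\lambda=\Delta/(2h)$. Form a digraph $\Gamma$ on $U$ with an arc $i\to j$ whenever $i\neq j$ and $D'(i,j)<\lambda$.

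Start with $W=U$ and $A^+=A^-=\emptyset$. While $|W|>n/2$, do the following.

1. Pick $u\in W$. In $\Gamma[W]$, the out-ball and in-ball of radius $h$ around $u$ share only $u$, since otherwise (6) would fail. Choose a direction whose ball has at most $(|W|+1)/2$ nodes.
2. Let $C_0\subseteq\dots\subseteq C_h$ be the balls around $u$ in that direction. Since $2^h\ge n$, some $j<h$ has $|C_{j+1}|\le2|C_j|$.
3. Remove $C_{j+1}$ from $W$. Add $C_j$ to $A^+$ if these are out-balls, and to $A^-$ otherwise.

At the end, at least $n/2$ nodes have been removed, so $|A^+|+|A^-|\ge n/4$. The last iteration starts with $m>n/2$ nodes, where $m\ge2$, and leaves at least $\lfloor m/2\rfloor\ge m/3>n/6$ of them. By construction, $\Gamma$ has no arc from $A^+$ to the final $W$, and none from the final $W$ to $A^-$.

We therefore have disjoint sets $P,Q\subseteq U$, each of size at least $n/8$, with $D'(i,j)\ge\lambda$ for all $i\in P$ and $j\in Q$. For $t$ uniform in $[0,\lambda)$, let

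$$S_t=\{x:\min_{i\in P}D'(i,x)\le t\}.$$

This set contains $P$ and avoids $Q$. An arc of reduced length $\delta$ leaves it with probability at most $\delta/\lambda$. Thus some $S_t$ has outflow at most $\varphi/\lambda$. Its inflow equals its outflow, so the total is at most $2\varphi/\lambda=4h\varphi/\Delta$. ∎

### D. Proof of Lemma 3

Draw $M$ uniformly from $\mathcal M$. We reveal it in stages and bound the entropy of each stage. Put $a=(4\lceil\log_2N\rceil+1)\varepsilon/\Delta$.

At the start of a stage, let $\mathcal F\subseteq\mathcal M$ be the assignments consistent with what has been revealed. Conditionally, $M$ is uniform on $\mathcal F$. The *support graph* of $\mathcal F$ joins a user to a channel if some member of $\mathcal F$ uses that link. Let $U_1,U_2,\dots$ be the nonempty user sets of its connected components.

*Marking arms.* Choose a member of $\mathcal F$ by a fixed rule. Take the vector $w$ that the hypothesis provides for it, and work in the exchange graph of $w$. The average of $y^{M'}$ over $M'\in\mathcal F$ is a circulation $y$ of length at most $\varepsilon$.

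Since $M_w\in\mathcal F$, no arc with positive flow joins users of different components. Hence $y$ splits into flows on the node sets $U_b\cup\{0\}$. Each is conserved at the users, and therefore also at $0$. These are circulations, and their lengths $\varphi_b\ge0$ sum to at most $\varepsilon$.

For each $b$ with $|U_b|\ge2$, apply Lemma 5 to the $b$-th circulation to split $U_b$ into two parts. Mark every arm whose arc joins these two parts. Also mark every special arm. By Lemma 5 and Fact 1, the conditional expected number of marked arms in $M$ is at most $a$. The stage reveals the set $A$ of marked arms in $M$.

*Entropy of a stage.* The formula $\nu(A)=d^{-|A|}(1+1/d)^{-d}$ defines a probability distribution on sets of arms. Entropy is at most cross-entropy, so the conditional entropy of $A$ is at most

$$\mathbb E[-\ln\nu(A)]\le a\ln d+1.$$

*Progress.* Consider the members of $\mathcal F$ whose set of marked arms is $A$. They all use every arm of $A$. The user and channel of such an arm therefore form a component by themselves in the new support graph.

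Every other user is on an unmarked arm. In $M_w$, the channel of that arm is held by a user of the same part, where a singleton $U_b$ counts as one part. Different parts thus use disjoint sets of channels. So each new component has either one user or at most $7/8$ of the users of the old component containing it.

After $\lceil\log_{8/7}N\rceil$ stages, every component has at most one user. In the next stage, every arm outside $M_w$ that occurs in the current family is special, so $A$ determines $M$. The chain rule for entropy gives

$$\ln|\mathcal M|\le(\lceil\log_{8/7}N\rceil+1)(a\ln d+1).\qquad∎$$

## Appendix B: Proofs of the Lower Bounds

We may take $\tau$ to be an integer. In each construction, every arm not mentioned is *poor*, meaning $\theta_e=1/64$.

A high-rate arm with mean in $[1/8,3/8]$ has success probability in $[1/8,3/4]$. For two such means on the same arm,

$$\mathrm{kl}(\theta_e,\theta'_e)\le\frac{(\theta_e-\theta'_e)^2}{\theta'_e(1-\theta'_e)}\le37(\mu_e-\mu'_e)^2,\tag{8}$$

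where $\mathrm{kl}$ is the Bernoulli relative entropy.

### A. Proof of Theorem 4

Fix a base instance $\theta$ with optimum $M^*$, and include the algorithm's random seed in the initial history. Stop after round $\tau$, or earlier if the next action would raise the regret, computed under $\theta$, above $B$. Let $n_e$ be the expected number, under $\theta$, of collision-free transmissions on $e$ before stopping.

Consider the event that all $\tau$ rounds are completed and the next action is $M^*$. It has probability at least $1-\eta$ under $\theta$. It has probability at most $\eta$ under any $\Delta$-separated instance $\theta'$ with a different optimum. The chain rule and data processing for relative entropy (see [20, Lemma 1]) give

$$\sum_en_e\,\mathrm{kl}(\theta_e,\theta'_e)\ge\mathrm{kl}(1-\eta,\eta)\ge L/3.\tag{9}$$

*Part (a).* Give each arm $(n,n,R)$ mean $1/4+\Delta$. Give the other $N(KR'-1)$ high-rate arms mean $1/4$. Partition the latter into pairs $\{(n,m,r),(m,n,r)\}$, for distinct $n,m\le N$, and singletons.

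Raise the means in one group to $1/4+2\Delta$. Both before and after this change, each user has an arm that beats its other arms by at least $\Delta$, and these arms lie on distinct channels. Both instances are therefore $\Delta$-separated, and their optima differ.

By (8) and (9), every group has $\sum n_e\ge L/(444\Delta^2)$. The total over all groups is thus at least $N(KR'-1)L/(888\Delta^2)$. It is also at most $N\tau$, and at most $B/\Delta$.

*Part (b).* Let $A=\{1,\dots,\lfloor N/2\rfloor\}$ and $I=\{\lfloor N/2\rfloor+1,\dots,N-1\}$. Call the channels outside $A\cup\{N\}$ *targets*. Use the following means.

| User | Arm $(n,n,R)$ | Other arms that are not poor |
|---|---|---|
| $n\in A$ | $1/4$ | $1/8$ on every target at every high rate |
| $n\in I$ | $1/8+\Delta$ | $1/8$ on $(n,N,R)$ |
| $n=N$ | $1/8+\Delta$ | $1/4$ on $(N,a,R)$ for every $a\in A$ |

Measure values relative to $M^*=\{(n,n,R):n\le N\}$. A deviating user loses at least $1/8$ if it is in $A$, and at least $\Delta$ if it is in $I$. A deviation by user $N$ either loses at least $\Delta$, or gains $1/8-\Delta$ and displaces a user of $A$. So the instance is $\Delta$-separated, with optimum $M^*$.

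A round in which $j$ users of $A$ transmit on targets has regret at least $(j-1)/8$. Let $G$ be the set of high-rate arms from $A$ to targets. It follows that

$$\sum_{e\in G}n_e\le\tau+8B.\tag{10}$$

Now raise one arm $e=(a,c,r)\in G$ to mean $1/8+3\Delta$. Obtain $M'$ from $M^*$ by moving user $a$ to $e$ and user $N$ to $(N,a,R)$. If $c\in I$, also move user $c$ to $(c,N,R)$. The relative value of $M'$ is at least $\Delta$. Any other assignment falls into one of three cases.

- It avoids $e$. Its relative value is then at most $0$.
- It contains $e$ but not $(N,a,R)$. Any gain of user $N$ is then cancelled by displacing another user of $A$. Its relative value is at most $3\Delta-1/8<0$.
- It contains both arms. In $M'$, each remaining user has its best arm outside channels $a$ and $c$, with a margin of at least $\Delta$. So the assignment is worse than $M'$ by at least $\Delta$.

The new instance is therefore $\Delta$-separated, with optimum $M'$. By (8) and (9), $n_e\ge L/(999\Delta^2)$ for every $e\in G$. Since $|A|\ge N/3$ and there are at least $K/6$ targets, $|G|\ge NKR'/18$. The claim follows from (10).

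*Part (c).* Let all arms $(n,n,R)$ share one Bernoulli variable, with mean $1/2+\Delta/N$ in one instance and $1/2-\Delta/N$ in the other. Give the arms $(n,n+1,R)$ mean $1/2$, with indices modulo $N$. All variables other than the shared one are independent and have the same law in both instances.

Only the identity and the cyclic shift avoid poor arms. Every other assignment has value at most $N/2-1/2+\Delta+1/64<N/2-\Delta$. Hence both instances are $\Delta$-separated, with different optima.

One round carries relative entropy at most $\mathrm{kl}(1/2+\Delta/N,\,1/2-\Delta/N)\le17\Delta^2/N^2$. Data processing, applied to the action in round $\tau+1$, gives $17\tau\Delta^2/N^2\ge L/3$. ∎

### B. Proof of Proposition 1

Let all arms be independent. Give the arms $(n,n,R)$ mean $1/4+\Delta/N$. Give the *shift arms* $(n,n+1,R-1)$ and $(n,n+1,R)$ mean $1/4$, with channel indices modulo $N$. Any assignment that is neither the identity nor made of shift arms contains a poor arm. This base instance is $\Delta$-separated, and the identity is optimal.

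For $s\in\{-1,1\}^N$, change the means of user $n$'s two shift arms to $1/4+2s_n\Delta/N$ and $1/4-2s_n\Delta/N$. The unique optimum is now a shift, with value $N/4+2\Delta$.

Consider the event that the identity is played in every round after $\tau$. It has probability at least $3/4$ in the base instance, and at most $1/4$ for every $s$. It depends on the shift arms only through their outcomes in the first $\tau$ rounds.

Let $P$ be the base law of those outcomes, and let $Q$ be their law for a uniformly random $s$. The total variation distance between $P$ and $Q$ is at least $1/2$, so $\chi^2(Q\|P)\ge1$.

For $r\in\{R-1,R\}$, let $x_r$ be the squared change in the success probability of a shift arm, divided by its base variance. By (8), $x_r\le x:=148\Delta^2/N^2<1$. For independent uniform $s,s'$,

$$2\le1+\chi^2(Q\|P)=\mathbb E\prod_{n,r}(1+s_ns'_nx_r)^\tau\le\cosh^N(2\tau x)\le e^{2N\tau^2x^2}.$$

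Thus $\tau=\Omega(1/(x\sqrt N))=\Omega(N^{3/2}/\Delta^2)$. ∎
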